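\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Almost Global Control of a UAV and a UGV Manipulating an Object with Saturated Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies an Unmanned Aerial Vehicle (UAV) and an Unmanned Ground Vehicle (UGV) that hold the two ends of an object and must bring it to a desired pose with bounded thrust, torque, and traction force. The existing stability proofs for this system are planar and local, and they need large attitude gains. Here, a smooth static feedback is given in closed form for the coupled dynamics, in the plane and, for a slender object and an omnidirectional UGV, in space. For any saturation levels and any pose that can be held strictly within them, the feedback respects the saturations and is locally exponentially stabilizing. In the model without contact between the object and the ground, it reaches the pose from almost every initial condition. Frictionless ground contact is then added, for target poses above the ground. If the maximal thrust exceeds the apparent weight, convergence persists through dissipative impacts from every initial state of the object. If it is smaller, the threshold elevation above which a motionless object can be saved, given a suitable initial UAV attitude and a feedforward maneuver, is computed exactly.
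\end{abstract}

\section{Introduction}

Connecting an Unmanned Aerial Vehicle (UAV) to the ground, or to an Unmanned Ground Vehicle (UGV), lets it handle loads that it could not carry alone. Systems of this kind include UAVs tethered by cables or bars \cite{nicotra,tognon} and teams of aerial and ground manipulators \cite{staub}.

The manipulation of an object by a UAV and a UGV with saturated actuators was introduced by Nguyen and Garone \cite{source}. In their scheme, the UGV regulates the position of the object and the UAV regulates its inclination through an inner attitude loop. Their main result \cite[Prop.~3 and Cor.~1]{source} is asymptotic stability for a planar model with a heavy UGV, for sufficiently large attitude gains. Under saturations, the proof applies in a neighborhood of the equilibrium where no saturation is active. Nguyen, Catoire, and Garone \cite[Thm.~5]{journal} removed the heavy-UGV approximation, assuming that the UGV force bound exceeds the thrust bound. Their theorem, which appears to be the strongest one available, is again planar, local, and based on large gains. In both works, a Reference Governor relying on online simulations enlarges the basin of attraction, so that it contains the admissible steady states.

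Nonlocal results are known for related systems. A free UAV with bounded thrust and torque can be controlled globally by hybrid feedback \cite{martins}. The planar pendulum can be swung up by energy control \cite{furuta} and stabilized almost globally by continuous or smooth feedback \cite{angeli,aag}. For pendula in space, see \cite{shiriaev,chaturvedi}. These results do not cover the present system, in which the object, the UGV, and the UAV attitude must all be stabilized, and the thrust may be too weak to compensate for gravity away from the target.

This paper proposes a closed-form smooth feedback that makes every strictly attainable pose almost globally asymptotically stable and locally exponentially stable, within the saturations. This is the main result, Proposition~\ref{main}. It holds for the coupled model, for arbitrarily small torque bounds, and for a three-dimensional version of the system, which \cite{source} left as future work. Like the stability theorems of \cite{source,journal}, it concerns the equations of motion without contact between the object and the ground. The ground is treated in Propositions~\ref{contact} and~\ref{threshold}.

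The key step is to exchange the tasks of the vehicles. The UGV force and the thrust \emph{magnitude} control the inclination, whereas the UAV \emph{attitude} controls the position. The system then becomes an exact cascade, and no small gain condition is needed. The inclination loop borrows from \cite{aag} the idea of shaping a potential well and combining energy pumping with damping. It is developed here on the sphere, for arbitrarily small forces. The position loop uses a change of coordinates of the type found in \cite{teel,martins}.

The exposition starts with the model and its attainable equilibria. The cascade is derived next, and its two loops are designed and combined. The last part deals with the ground. The longer proofs are collected in the appendices.

\section{Notations}

The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$. A null set is a set of Lebesgue measure zero.

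\begin{definition}
The smooth saturation of a scalar or vector $p$ is $\sigma(p):=p/\sqrt{1+|p|^2}$.
\end{definition}

\begin{definition}
The smooth step $S:\mathbb{R}\to[0,1]$ is a fixed $C^\infty$ function with $S(p)=0$ for $p\le0$, $S(p)>0$ for $p>0$, and $S(p)=1$ for $p\ge1$.
\end{definition}

\begin{definition}
A stable equilibrium is Almost Globally Asymptotically Stable (AGAS) if all solutions exist for $t\ge0$ and converge to it, except that convergence may fail for a null set of initial conditions. Locally Exponentially Stable is abbreviated as LES.
\end{definition}

\begin{lemma}\label{null}
Consider an equilibrium of a smooth system.
\begin{enumerate}[i]
\item If its linearization has an eigenvalue with positive real part, the initial conditions attracted to it form a null set.
\item This is the case if the linearization is $\mathsf{M}\ddot\xi+\mathsf{B}\dot\xi+\mathsf{K}\xi=0$, where the matrices are symmetric, $\mathsf{M}>0$, and $\mathsf{K}$ has a negative eigenvalue.
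\end{enumerate}
\end{lemma}
\begin{proof}
By the center-stable manifold theorem \cite[Thm.~III.7]{shub}, the solutions that remain near the equilibrium lie in a submanifold of positive codimension. Flow maps are local diffeomorphisms, so the union of the preimages of this submanifold at integer times is null. For (ii), the least eigenvalue of $p^2\mathsf{M}+p\mathsf{B}+\mathsf{K}$ is negative at $p=0$ and positive for large $p$. Hence it vanishes at some $p>0$.
\end{proof}

\section{Problem Statement}

Let $d\in\{2,3\}$ be the dimension of the workspace, $e_z$ the upward unit vector, and $P:=I-e_ze_z^T$ the horizontal projection. The subscript $z$ denotes the vertical component of a vector.

The configuration consists of the horizontal position $x$ of the UGV, the unit vector $n$ pointing along the object from the UGV to the UAV, and the UAV attitude $R\in SO(d)$. The angular velocity of the UAV is $\omega$, its thrust direction is $b:=Re_z$, and its thrust vector is $f:=u_1b$. For $d=2$, the angles of \cite{source} are given by $n=[\cos\alpha,\sin\alpha]^T$ and $b=[\cos\beta,\sin\beta]^T$.

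As in \cite{source}, there is no friction, the UGV remains on the ground, and the UAV is jointed at its center of mass. For $d=3$, the joints are spherical, the object is a slender beam with negligible axial inertia, and the UGV can exert a force in any horizontal direction. The thrust $u_1$, the UAV torque $u_2$, and the UGV force $u_3$ must satisfy
\begin{equation}\label{sat}
0\le u_1\le U_{max},\quad |u_2|\le T_{max},\quad |u_3|\le F_{max},
\end{equation}
where the three bounds are arbitrary positive numbers.

Let $m_c$, $m_b$, and $m_u$ be the masses of the UGV, the object, and the UAV, and let $M_{tot}$ be their sum. The UAV has inertia $\mathcal{I}_u>0$. The object has length $L$, transverse inertia $\mathcal{I}_b$, and center of mass at distance $d_G$ from the UGV. Define
\[
M:=\frac{m_bd_G}{L}+m_u,\qquad \mathcal{I}_0:=\frac{m_bd_G^2+\mathcal{I}_b}{L}+m_uL .
\]
The quantity $Mg$ is called the apparent weight. The Lagrangian
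\[
\tfrac12M_{tot}|\dot x|^2+ML\,\dot x\cdot\dot n+\tfrac12\mathcal{I}_0L|\dot n|^2+\tfrac12\omega^T\mathcal{I}_u\omega-MgLn_z
\]
leads to
\begin{equation}\label{full}
\begin{cases}
M_{tot}\ddot x+MLP\ddot n=u_3+Pf\\
M\ddot x+\mathcal{I}_0\ddot n+Mge_z=f+\mu n\\
\dot R=R\hat\omega,\qquad \mathcal{I}_u\dot\omega=\mathcal{I}_u\omega\times\omega+u_2.
\end{cases}
\end{equation}
Here $\hat\omega$ is the skew-symmetric matrix of $\omega$, and the cross product is absent for $d=2$. Throughout the paper, $\mu$ stands for the multiplier that enforces $|n|=1$ in the equation where it appears. For $d=2$, (\ref{full}) is the model of \cite{journal}.

Set $\iota:=1$, $\rho:=M/M_{tot}$, and
\begin{gather*}
c:=x+\iota\rho LPn,\qquad w:=u_3+\iota Pf,\\
G:=\mathcal{I}_0I-\iota\rho MLP .
\end{gather*}
Then $c$ is the horizontal position of the center of mass, and (\ref{full}) becomes
\begin{equation}\label{model}
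\begin{cases}
M\ddot c=\rho w\\
G\ddot n=f-\rho w-Mge_z+\mu n\\
\dot R=R\hat\omega,\qquad \mathcal{I}_u\dot\omega=\mathcal{I}_u\omega\times\omega+u_2.
\end{cases}
\end{equation}
The heavy-UGV model \cite[Eq.~(5)]{source} is (\ref{model}) with $\iota=0$ and $\rho=M/m_c$. All the results below hold for both values of $\iota$.

The vertical eigenvalue of $G$ is $\mathcal{I}_0$, and the horizontal one is $J:=\mathcal{I}_0-\iota\rho ML\le\mathcal{I}_0$. The Cauchy--Schwarz inequality gives
\[
(ML)^2\le(m_b+m_u)(m_bd_G^2+m_uL^2)<M_{tot}\mathcal{I}_0L,
\]
so $J>0$.

The goal is to stabilize a pose $(\bar x,\bar n)$, whose value of $c$ is denoted by $\bar c$. Until Section~\ref{ground}, $n$ ranges over the whole circle or sphere.

\section{Attainable Configurations of Equilibrium}

At an equilibrium of (\ref{model}) with pose $(\bar x,\bar n)$, one has $w=0$ and $u_2=0$. Therefore, for some $\tau\in\mathbb{R}$,
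\begin{equation}\label{eq}
\bar f=Mge_z+\tau\bar n,\qquad \bar u_1=|\bar f|,\qquad \bar u_3=-\iota P\bar f .
\end{equation}

\begin{definition}
The pose $(\bar x,\bar n)$ is strictly attainable if some $\tau$ gives $\bar u_1<U_{max}$ and $|\bar u_3|<F_{max}$.
\end{definition}

With non-strict inequalities, this condition is necessary for the pose to be an equilibrium under any control law.

\begin{lemma}\label{attainable}
The following properties hold.
\begin{enumerate}[i]
\item If $U_{max}>Mg$, every pose is strictly attainable, with $\tau>0$ and $\bar f_z>0$.
\item If $\iota=0$ or $F_{max}\ge U_{max}$, a pose is strictly attainable if and only if $Mg|P\bar n|<U_{max}$.
\item For every strictly attainable pose, $\tau$ can be chosen so that $\tau\ne0$ and $\bar f_z>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), take $\tau>0$ small. Item (ii) follows from $|\bar u_3|\le\iota|\bar f|$ and
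\[
|\bar f|^2=(\tau+Mg\bar n_z)^2+(Mg)^2|P\bar n|^2 .
\]
For (iii), note that $|\bar u_3|=\iota|\tau||P\bar n|$. Projecting $\tau$ onto the segment between $0$ and $-Mg\bar n_z$ thus increases neither $|\bar f|$ nor $|\bar u_3|$. On this segment, $\bar f_z=Mg+\tau\bar n_z\ge0$, with equality only if $|\bar n_z|=1$. A small change of $\tau$ then gives $\tau\neq0$ and $\bar f_z>0$.
\end{proof}

From now on, fix a strictly attainable pose, a value of $\tau$ as in (iii), and an attitude $\bar R$ with $\bar Re_z=\bar f/|\bar f|$.

\section{Control Architecture}

For $b_z>0$, define the tilt error
\[
\eta:=Pb/b_z-P\bar f/\bar f_z .
\]
Given a virtual force $v\in\mathbb{R}^d$, consider the allocation
\begin{equation}\label{alloc}
u_1^*:=\frac{\bar f_z+v_z}{b_z},\quad
u_3^*:=\frac{P(u_1^*b-\bar f-v)}{\rho}-\iota u_1^*Pb .
\end{equation}

\begin{lemma}\label{cascade}
There exist $\epsilon>0$ and a compact neighborhood $\mathcal{N}$ of $\bar R$ such that $b_z>0$, $0<u_1^*<U_{max}$, and $|u_3^*|<F_{max}$ whenever $R\in\mathcal{N}$ and $|v|\le4\epsilon$. With these inputs,
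\begin{align}
G\ddot n&=\tau\bar n+v+\mu n,\label{shape}\\
\ddot c&=\gamma\eta+\Delta,\label{position}
\end{align}
where $\gamma:=\bar f_z/M>0$ and $\Delta:=(v_zPb/b_z-Pv)/M$.
\end{lemma}
\begin{proof}
At $(R,v)=(\bar R,0)$, the allocation returns $(\bar u_1,\bar u_3)$, so the bounds follow by continuity. By (\ref{alloc}), $f_z=\bar f_z+v_z$ and $\rho w=P(f-\bar f-v)$. Hence $f-\rho w=\bar f+v$, which gives (\ref{shape}). Substituting $Pf=(\bar f_z+v_z)Pb/b_z$ in $M\ddot c=\rho w$ gives (\ref{position}).
\end{proof}

The attitude does not appear in (\ref{shape}), which describes a fully actuated pendulum with a small input $v$. Once $v$ has decayed, (\ref{position}) is a double integrator driven by the tilt. The inputs actually applied are
\begin{equation}\label{u13}
(u_1,u_3)=(1-\chi)(\bar u_1,\bar u_3)+\chi\,(u_1^*,u_3^*),
\end{equation}
where the smooth weight $\chi(R,\omega)\in[0,1]$, defined in Section~\ref{positionloop}, vanishes for $R\notin\mathcal{N}$.

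\section{Inclination Control}

This section stabilizes $(n,\dot n)=(\bar n,0)$ in (\ref{shape}) with $|v|\le4\epsilon$. The design depends on the sign of $\tau$.

\subsection{Pulled Object}
If $\tau>0$, then $\bar n$ minimizes the potential $-\tau\,\bar n\cdot n$, and it suffices to add damping:
\begin{equation}\label{vplus}
v=-\epsilon\,\sigma(\dot n).
\end{equation}

\subsection{Balanced Object}
If $\tau<0$, then $\bar n$ is the top position of the pendulum. Set $k:=-\tau$. Since $\epsilon$ may be much smaller than $k$, the potential cannot be cancelled.

For $d=3$, let $j$ be a horizontal unit vector orthogonal to $\bar n$. For $d=2$, let $j:=0$. Define the constants
\begin{equation}\label{constants}
\begin{aligned}
\delta&:=\min\{1/2,\ \epsilon^2/(4k^2)\},\\
\kappa&:=\min\Big\{k,\ \epsilon\sqrt{\delta}\,\sigma\big(\sqrt{k\delta/(2\mathcal{I}_0)}\big)\Big\},\\
K&:=20\big(J+\epsilon+\mathcal{I}_0(10k+3\epsilon)/J\big),\\
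r&:=\epsilon/K,\qquad q:=\min\{\kappa,\ Jr^2/4\},
\end{aligned}
\end{equation}
and the functions
\begin{align*}
y&:=j\cdot n,\qquad s:=(\bar n\cdot n-1+\delta)/\delta\le1,\\
W&:=k\delta(1+s-\exp s)+\epsilon\big(\sqrt{r^2+y^2}-r\big),\\
H&:=\tfrac12\dot n^TG\dot n+W,\qquad Q:=Ky^2+J(y+\dot y)^2 .
\end{align*}
The shaped potential $W$ has a narrow well $\{s>0\}$ around $\bar n$ and a groove along the vertical circle $\{y=0\}$. On this circle, the rim of the well is at level $W=0$. The damping coefficient $D$ is given by
\begin{align*}
D_0&:=S(4s-2)+S(-s)\tanh(H/\kappa-1),\\
D&:=D_0+(1-D_0)\,S(2Q/q-1),
\end{align*}
and the control law is
\begin{equation}\label{vminus}
\begin{aligned}
v={}&k\exp(s)\big(\bar n-(\bar n\cdot n)n\big)\\
&-\epsilon\big(\sigma(y/r)+\sigma(\dot y/r)\big)j-\epsilon D\sigma(\dot n).
\end{aligned}
\end{equation}
This law dissipates energy until the object is trapped in the groove. It then pumps the energy toward the level $\kappa$, which is high enough to enter the well and too low to cross it.

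\begin{proposition}\label{inclination}
Consider (\ref{shape}) controlled by (\ref{vplus}) if $\tau>0$ and by (\ref{vminus}) if $\tau<0$. For any $\epsilon>0$, the feedback is smooth, satisfies $|v|\le4\epsilon$, and vanishes at $(\bar n,0)$. This equilibrium is AGAS and LES.
\end{proposition}
\begin{proof}
See Appendix~\ref{appinclination}.
\end{proof}

\section{Attitude and Position Control}\label{positionloop}

\subsection{Attitude Recovery}
For $d=2$, let $\Psi:=1-\cos(\beta-\bar\beta)$. For $d=3$, take the classical weighted trace function \cite{koditschek}
\[
\Psi:=\operatorname{tr}\big(\Sigma(I-\bar R^TR)\big),\qquad\Sigma:=\operatorname{diag}(1,2,3)/6 .
\]
Define $e_R(R)$ by $\dot\Psi=e_R\cdot\omega$. In both cases $|e_R|\le1$, so the torque
\begin{equation}\label{u20}
u_2^0:=-\tfrac14T_{max}\big(e_R+\sigma(\omega)\big)
\end{equation}
satisfies $|u_2^0|\le T_{max}/2$. The next lemma is standard.

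\begin{lemma}\label{attitude}
For $u_2=u_2^0$, the equilibrium $(\bar R,0)$ of the attitude dynamics is AGAS and LES.
\end{lemma}
\begin{proof}
The proper function $\frac12\omega^T\mathcal{I}_u\omega+\frac14T_{max}\Psi$ has derivative $-\frac14T_{max}\,\omega\cdot\sigma(\omega)$. By LaSalle's principle, $\omega\to0$ and $R$ approaches the critical set of $\Psi$.

For $d=3$, write $\tilde R:=\bar R^TR$. At a critical point, $\Sigma\tilde R$ is symmetric, so its square is $\Sigma^2$. It therefore commutes with $\Sigma^2$, and $\tilde R$ is one of the four diagonal rotations. The Hessian is then diagonal, with entries $\sum_{m\ne i}\Sigma_{mm}\tilde R_{mm}$. It is positive definite at $\tilde R=I$ and has a negative entry at the other three points. For $d=2$, there are one minimum and one maximum, both nondegenerate.

Lemma~\ref{null} applies to the undesired equilibria. At $\bar R$, the inertia, damping, and stiffness of the linearization are positive definite, which gives LES.
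\end{proof}

Let $\mathcal{Z}$ be the null set of the states $(R,\omega)$ that (\ref{u20}) does not bring to $(\bar R,0)$.

\subsection{Position Loop}
The map $R\mapsto\eta$ is a submersion at $\bar R$. Hence there are local coordinates $\theta$ centered at $\bar R$ whose first $d-1$ components are $\eta$. For $d=3$, the last component is a yaw error. Write $\eta=E\theta$ and $\zeta:=(\theta,\dot\theta)$. In these coordinates,
\[
\ddot\theta=-K_1\theta-K_2\dot\theta+\varrho(\zeta)+N(\theta)(u_2-u_2^0),
\]
where $\varrho(\zeta)=O(|\zeta|^2)$ and $N$ is invertible. Define
\[
A:=\begin{bmatrix}0&I\\-K_1&-K_2\end{bmatrix},\quad
B:=\begin{bmatrix}0\\K_1E^T/\gamma\end{bmatrix},
\]
and $C:=[\gamma E\ \ 0]$. By Lemma~\ref{attitude}, $A$ is Hurwitz. Moreover, $CA^{-1}B=-EE^T=-I$.

Let $X>0$ solve $A^TX+XA=-I$, and set $V:=\zeta^TX\zeta$. Choose $\ell>0$ so small that $\{V\le2\ell\}$ lies in the chart and that, on this set,
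\begin{equation}\label{ell}
R\in\mathcal{N},\quad 4|X||\varrho|\le|\zeta|,\quad |N^{-1}\varrho|\le T_{max}/4 .
\end{equation}
Then choose $\lambda>0$ so small that, on the same set,
\begin{equation}\label{lambda}
16\lambda|XB|\le\sqrt{\frac{\ell}{2|X|}},\quad 2\lambda|N^{-1}||B|\le \frac{T_{max}}{4} .
\end{equation}
Let $\chi:=S(2-V/\ell)$ on $\{V\le2\ell\}$ and $\chi:=0$ elsewhere. With
\begin{align*}
z_2&:=\dot c-CA^{-1}\zeta,\\
z_1&:=c-\bar c-CA^{-2}\zeta+CA^{-2}Bz_2,\\
\nu&:=-\lambda\big(\sigma(z_1)+\sigma(z_2)\big),
\end{align*}
the proposed torque is
\begin{equation}\label{u2}
u_2=u_2^0+\chi N^{-1}\big(K_1E^T\nu/\gamma-\varrho\big).
\end{equation}

\begin{proposition}\label{positionprop}
Consider the equations of $c$ and $(R,\omega)$ in (\ref{model}), controlled by (\ref{u13}) and (\ref{u2}), where $v(t)$ is any measurable signal with $|v|\le4\epsilon$. Then (\ref{sat}) always holds. If $(R(0),\omega(0))\notin\mathcal{Z}$, the following also hold.
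\begin{enumerate}[i]
\item There is a time $t_1$ such that $\chi=1$ for all $t\ge t_1$. If $V(0)<\ell$, one can take $t_1=0$.
\item If $v$ is integrable and tends to zero, then $(c,\dot c,R,\omega)\to(\bar c,0,\bar R,0)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{appposition}.
\end{proof}

\subsection{Stability of the Overall System}
The two loops can now be combined into the main result.

\begin{proposition}\label{main}
Let $d\in\{2,3\}$, let $U_{max}$, $T_{max}$, and $F_{max}$ be any positive numbers, and let $(\bar x,\bar n)$ be strictly attainable. Consider (\ref{model}) controlled by (\ref{u13}) and (\ref{u2}), with $v$ as in Proposition~\ref{inclination}.
\begin{enumerate}[i]
\item The control law is a $C^\infty$ static state feedback that satisfies (\ref{sat}) on the whole state space.
\item The equilibrium $(\bar x,\bar n,\bar R)$ with zero velocities is AGAS and LES.
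\end{enumerate}
\end{proposition}
\begin{proof}
The terms that are only locally defined are multiplied by $\chi$, whose support is a compact subset of their domain in $(R,\omega)$. The feedback is thus smooth, and it satisfies (\ref{sat}) by Proposition~\ref{positionprop}. Since the inputs are bounded, $\ddot c$ is bounded, and the derivatives of $\dot n^TG\dot n$ and $\omega^T\mathcal{I}_u\omega$ are $O(|\dot n|)$ and $O(|\omega|)$. Hence all solutions exist for $t\ge0$.

Near the equilibrium, $\chi=1$. By (\ref{position}) and $CA^{-1}B=-I$, the closed loop consists of the autonomous system (\ref{shape}) and of
\begin{equation}\label{z}
\begin{gathered}
\dot z_1=z_2+CA^{-2}B\Delta,\qquad \dot z_2=\nu+\Delta,\\
\dot\zeta=A\zeta+B\nu .
\end{gathered}
\end{equation}
Since $\Delta=0$ whenever $(n,\dot n)=(\bar n,0)$, the linearization is block triangular in the variables $(n,\dot n)$, $(z_1,z_2)$, and $\zeta$. The first diagonal block is Hurwitz by Proposition~\ref{inclination}. The second is $\ddot z_1+\lambda\dot z_1+\lambda z_1=0$, and the third is $A$. This proves LES.

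Let $\mathcal{Z}_0$ be the set of the states with $(R,\omega)\in\mathcal{Z}$. Let $\mathcal{Z}_1$ be the set of the states whose component $(n,\dot n)$ is outside the basin of Proposition~\ref{inclination}. Both are null. Since the closed-loop flow maps $\phi_t$ are local diffeomorphisms, the set
\[
\mathcal{Z}_0\cup\bigcup_{m\in\mathbb{N}}\phi_m^{-1}(\mathcal{Z}_1)
\]
is null too. Take an initial condition outside it and an integer $m\ge t_1$. From time $m$ on, $(n,\dot n)$ obeys (\ref{shape}), starting in the basin of $(\bar n,0)$. Thus $(n,\dot n)\to(\bar n,0)$ and $v\to0$ exponentially. Proposition~\ref{positionprop}(ii) gives the convergence of the other states.
\end{proof}

\begin{corollary}
For the planar models of \cite[Eq.~(5)]{source} and \cite{journal}, the latter with its assumption $F_{max}>U_{max}$, every pose with $Mg|\cos\bar\alpha|<U_{max}$ is made AGAS and LES within (\ref{sat}), for any $T_{max}>0$.
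\end{corollary}
\begin{proof}
Combine Lemma~\ref{attainable}(ii) with Proposition~\ref{main}.
\end{proof}

This range contains all the poses of \cite[Cor.~1]{source} and \cite[Thm.~5]{journal}.

\begin{remark}
The state space is not contractible, so no locally Lipschitz static feedback can make the equilibrium globally asymptotically stable \cite{bhat}. An exceptional set is therefore unavoidable in Proposition~\ref{main}.
\end{remark}

\section{Ground Constraint}\label{ground}

The trajectories of Proposition~\ref{main} may pass below the level of the UGV. This section imposes $n_z\ge0$ and assumes $\bar n_z>0$.

Contact is frictionless and is described by measures, as in \cite{moreau}. A \emph{motion with contact} is defined on $[0,\infty)$ and satisfies the equations of $c$ and $(R,\omega)$ in (\ref{model}). Its unit vector $n$ is locally Lipschitz, $n_z\ge0$, the velocity $\dot n$ has locally bounded variation, and
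\begin{equation}\label{mde}
G\,d\dot n=(f-\rho w-Mge_z)\,dt+n\,d\mu+e_z\,d\Lambda .
\end{equation}
Here $d\mu$ is a signed measure, and the reaction $d\Lambda$ is a nonnegative measure carried by the times when $n_z=0$. Impacts are dissipative, meaning that $\dot n^TG\dot n$ does not increase at jumps. This allows any restitution coefficient in $[0,1]$, lasting contact, and accumulating impacts. Impacts are called \emph{inelastic} if the right derivative of $n_z$ vanishes whenever $n_z=0$.

\subsection{Thrust Larger than the Apparent Weight}

\begin{proposition}\label{contact}
Let $U_{max}>Mg$ and $\bar n_z>0$, and use the feedback of Proposition~\ref{main} with $\tau>0$. Every motion with contact such that $(R(0),\omega(0))\notin\mathcal{Z}$ is free of contact after a finite time and converges to the equilibrium, whatever the initial state of the object and of the UGV.
\end{proposition}
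\begin{proof}
See Appendix~\ref{appcontact}.
\end{proof}

\begin{remark}
For $d=2$, one may measure $\beta$ as a real number and take $\Psi=\sqrt{1+(\beta-\bar\beta)^2}$. This function is proper and has a single critical point, so the proof of Lemma~\ref{attitude} gives $\mathcal{Z}=\emptyset$. Proposition~\ref{contact} then holds for \emph{all} initial conditions.
\end{remark}

\subsection{Thrust Smaller than the Apparent Weight}

Let $U_{max}<Mg$, and let $\varphi:=\arcsin n_z$ be the elevation of the object. Define
\begin{equation}\label{Gamma}
\begin{aligned}
\Gamma(\varphi):={}&U_{max}\sqrt{\cos^2\varphi+(1-\iota\rho)^2\sin^2\varphi}\\
&+\rho F_{max}\sin\varphi-Mg\cos\varphi .
\end{aligned}
\end{equation}
On $[0,\pi/2)$, the ratio $\Gamma(\varphi)/\cos\varphi$ increases strictly from a negative value to infinity. Hence $\Gamma$ has a unique zero $\varphi_*\in(0,\pi/2)$.

A state with $n_z>0$, $\dot n=0$, and $\omega=0$ is called \emph{poised} if some $u_1\in(0,U_{max})$ and $|u_3|<F_{max}$ give $\ddot n=0$. The values of $x$ and $\dot x$ are arbitrary. Every equilibrium above the ground with inputs strictly inside (\ref{sat}) is poised, but so are states in which the UGV holds the object up by accelerating.

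\begin{proposition}\label{threshold}
Let $U_{max}<Mg$, let $T_{max},F_{max}>0$, and let $(\bar x,\bar n)$ be strictly attainable with $\bar n_z>0$.
\begin{enumerate}[i]
\item If $\varphi(0)<\varphi_*$ and $\dot\varphi(0)\le0$, the object reaches the ground in finite time under every input satisfying (\ref{sat}). With inelastic impacts, it never rises again.
\item A poised state with direction $n$ exists if and only if the elevation of $n$ exceeds $\varphi_*$.
\item From every poised state, a feedforward maneuver of finite duration followed by the feedback of Proposition~\ref{main} yields convergence to the equilibrium, within (\ref{sat}) and without touching the ground.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{appthreshold}.
\end{proof}

By item (i), the constant $Mg$ in Proposition~\ref{contact} cannot be lowered for any control law. The borderline cases $U_{max}=Mg$ and $\varphi(0)=\varphi_*$ are not addressed in this section.

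\section{Numerical Example}

Take the values simulated in \cite{source}, namely $m_u=0.2$~kg, $m_b=1$~kg, $m_c=2$~kg, $U_{max}=5$~N, and $F_{max}=10$~N, and assume $d_G=L/2$. Then $Mg\approx6.87$~N and $\rho\approx0.219$. Steady states above the ground need an elevation of at least $\arccos(U_{max}/(Mg))\approx43.3^\circ$, whereas (\ref{Gamma}) gives $\varphi_*\approx31.3^\circ$. With a suitable initial attitude, a motionless object can thus be saved up to $12^\circ$ beyond the range of the steady states. Below that, no control law can prevent its fall.

\section{Conclusions}

Assigning the inclination to the UGV force and the thrust magnitude, and the position to the UAV attitude, turns the system into a cascade. This yields a closed-form feedback that respects the saturations and, without ground contact, stabilizes every strictly attainable pose almost globally, in the plane and in space. With ground contact, the thrust needed for recovery from all object states was identified, together with the threshold elevation for a weaker UAV. Unlike the scheme of \cite{source}, the feedback requires the vehicles to share their states, and it relies on an exact model. Its constants were chosen to simplify the proofs and may give slow transients. Tuning and experimental validation remain to be done.

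\appendices

\section{Proof of Proposition \ref{inclination}}\label{appinclination}

Both laws are smooth and vanish at $(\bar n,0)$.

If $\tau>0$, then $|v|\le\epsilon$, and the energy
\begin{equation}\label{Hplus}
H_+:=\tfrac12\dot n^TG\dot n+\tau(1-\bar n\cdot n)
\end{equation}
has derivative $-\epsilon\,\dot n\cdot\sigma(\dot n)$. By LaSalle's principle, every solution tends to $(\bar n,0)$ or $(-\bar n,0)$. The first point is a damped nondegenerate minimum, hence LES. Lemma~\ref{null} applies to the second.

Assume from now on that $\tau<0$.

\emph{Step 1: Bounds.} At most one term of $D_0$ is nonzero, so $|D_0|\le1$ and $|D|\le1$. The first term of (\ref{vminus}) has norm at most
\[
k\exp(s)\sqrt{2\delta(1-s)}\le k\exp(1/2)\sqrt\delta\le\epsilon .
\]
Thus $|v|\le4\epsilon$. Since $\nabla W=k(1-\exp s)\bar n+\epsilon\sigma(y/r)j$, the closed loop is
\begin{equation}\label{closed}
G\ddot n=\mathcal{F}+\mu n,\quad \mathcal{F}:=-\nabla W-\epsilon\sigma(\dot y/r)j-\epsilon D\sigma(\dot n),
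\end{equation}
and
\begin{equation}\label{Hdot}
\dot H=-\epsilon\,\dot y\,\sigma(\dot y/r)-\epsilon D\,\dot n\cdot\sigma(\dot n).
\end{equation}
One has $D\ge0$ if $H\ge\kappa$ or $s\ge0$, and $D=1$ if $Q\ge q$. In particular, $\max\{H,\kappa\}$ is nonincreasing. Every solution is therefore bounded, and its limit set $\Omega$ is nonempty, compact, connected, and made of complete orbits.

\emph{Step 2: If $H\le2\kappa$ and $Q\le q$ at some time, then $Q\to0$ exponentially.} The first term of $W$ is concave in $s\in[1-2/\delta,1]$, and its values at the endpoints give $W\ge-2k$. On the invariant set $\{H\le2\kappa\}$, it follows that $|\dot n|^2\le8k/J$. Moreover, $|\mathcal{F}|\le2k+3\epsilon$. From $n\cdot\ddot n=-|\dot n|^2$,
\[
|\mu|=\frac{\big||\dot n|^2+n^TG^{-1}\mathcal{F}\big|}{n^TG^{-1}n}\le\frac{\mathcal{I}_0(10k+3\epsilon)}{J}\le\frac{K}{20}.
\]
There is nothing to prove for $d=2$, where $Q\equiv0$. For $d=3$, one has $Gj=Jj$ and $j\cdot\bar n=0$, so (\ref{closed}) gives
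\[
J\ddot y=-k_1y-k_2\dot y-k_3\dot y+\mu y,
\]
where $k_1=K/\sqrt{1+y^2/r^2}$, $k_2=K/\sqrt{1+\dot y^2/r^2}$, and $|k_3|\le\epsilon$.

If $Q\le q$, then $|y|\le r/2$ and $|y+\dot y|\le r/2$. Hence $k_1,k_2\in[K/\sqrt2,K]$ and $|K-k_1-k_2|\le K$. Using also $|J-k_3|\le K/20$,
\begin{align*}
\tfrac12\dot Q={}&-k_1y^2-k_2\dot y^2+(K-k_1-k_2)y\dot y\\
&+(y+\dot y)\big((J-k_3)\dot y+\mu y\big)\\
\le{}&-K\Big(\frac1{\sqrt2}-\frac12-\frac1{10}\Big)(y^2+\dot y^2).
\end{align*}
The bracket is positive, and the claim follows.

\emph{Step 3: Orbits of constant energy.} A complete orbit along which $H$ is constant is an equilibrium in each of the following cases.

(a) $H>\kappa$. By (\ref{Hdot}), $\dot y\equiv0$ and $D\dot n\equiv0$, so $Q$ is constant. Suppose that $\dot n\ne0$ at some time. Then $D=0$ at that time, which forces $Q\le q/2$. Along the whole orbit, $W\le Ky^2/2\le Q/2<\kappa$, so the speed is bounded away from zero. Thus $n$ travels around the circle $\{y=\text{const}\}$ and reaches a point with $s<0$. There $D>0$, a contradiction.

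(b) $Q\ge q$ along the orbit. Then $D\equiv1$, and (\ref{Hdot}) gives $\dot n\equiv0$.

(c) $y\equiv0$. Then $D=D_0$ and $D_0\dot n\equiv0$, so the orbit is a conservative motion on the circle $\{y=0\}$. If it is not constant, it sweeps a connected component of the set where $W<H$. It therefore passes with nonzero speed through a local minimum of $W$ on the circle, that is, through $\bar n$ or $-\bar n$. The first is impossible because $D_0=1$ at $\bar n$. At $-\bar n$, $D_0=0$ requires $H=\kappa$. But $W\le0$ on the circle, so such an orbit also passes through $\bar n$ with nonzero speed.

\emph{Step 4: $\Omega$ consists of equilibria.} It suffices to show that $H(t)$ converges and that the orbits of $\Omega$ fall under Step~3.

If $\max\{H,\kappa\}$ has a limit larger than $\kappa$, case (a) applies. Otherwise $H\le\kappa$ on $\Omega$, and $H\le2\kappa$ after some time. If $Q\ge q$ from that time on, then $H$ is nonincreasing and case (b) applies.

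In the remaining situation, Step~2 shows that $y$ and $\dot y$ decay exponentially, and $D=D_0$ eventually. Case (c) applies as soon as $H$ is shown to converge. Consider the open set
\[
\mathcal{W}:=\{s>0,\ H<0\}.
\]
On $\mathcal{W}$, $H$ is nonincreasing, while $s=0$ implies $H\ge0$. A solution that enters $\mathcal{W}$ thus stays there, and $H$ converges.

Suppose that the solution never enters $\mathcal{W}$, so that $\Omega\cap\mathcal{W}=\emptyset$. We claim that $s\le0$ on $\Omega$. If not, take an orbit of $\Omega$ and a maximal time interval on which $s>0$. On this interval, $0\le H\le\kappa$, $\dot H\le0$, and
\[
\tfrac12\mathcal{I}_0|\dot n|^2\ge-W\ge\tfrac12k\delta s^2 .
\]
The speed is thus bounded away from zero on compact subarcs of $\{y=0,\ s>0\}$, and the orbit crosses this entire arc. On the subarc $\{s\ge3/4\}$, one has $D_0=1$ and $|\dot n|^2\ge k\delta/(2\mathcal{I}_0)$. Its length is $2\arccos(1-\delta/4)\ge\sqrt{2\delta}$. By (\ref{Hdot}) and (\ref{constants}), $H$ drops by at least
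\[
\epsilon\sqrt{2\delta}\,\sigma\big(\sqrt{k\delta/(2\mathcal{I}_0)}\big)>\kappa,
\]
which contradicts $0\le H\le\kappa$.

Consequently, the solution eventually satisfies $s<1/2$, and then $(H-\kappa)D\ge0$. By (\ref{Hdot}),
\[
\frac{d}{dt}(H-\kappa)^2\le2K|H-\kappa|\,\dot y^2 .
\]
The right-hand side is integrable, so $(H-\kappa)^2$ converges. By continuity, $H$ converges too.

\emph{Step 5: The equilibria.} They are the points with $\dot n=0$ and $\nabla W=\mu n$. At each of them, the linearization has the second-order form of Lemma~\ref{null}(ii). Its inertia, damping, and stiffness are the restrictions to the tangent space of
\[
G,\qquad \epsilon DI+Kjj^T,\qquad \nabla^2W-\mu I .
\]
If $y=0$, then $n=\pm\bar n$ or $s=0$. There are thus four types of equilibria.
\begin{itemize}
\item At $\bar n$, $\mu=k(1-\exp1)<0$ and $D=1$. The stiffness is $Kjj^T-\mu I$. All three matrices are positive definite, so $\bar n$ is LES.
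\item At $-\bar n$, $H<0$ and $D<0$. The linearization on the invariant set $\{y=\dot y=0\}$ has positive trace, and hence an eigenvalue with positive real part.
\item At the two points with $y=s=0$, one has $\mu=0$. The stiffness along the circle $\{y=0\}$ is $-(k/\delta)(1-(1-\delta)^2)<0$.
\item If $y\ne0$, then $\mu=\epsilon\sigma(y/r)/y>0$, so $n$ lies on the great circle spanned by $\bar n$ and $j$. There $W$ is analytic and not constant, so these equilibria are finite in number. Their stiffness in the tangent direction $\bar n\times j$ is $-\mu<0$.
\end{itemize}
Since $\Omega$ is connected and the equilibria are finite in number, every solution converges to one of them. By Lemma~\ref{null}, those other than $(\bar n,0)$ attract a null set.

\section{Proof of Proposition \ref{positionprop}}\label{appposition}

By Lemma~\ref{cascade}, (\ref{u13}) is a convex combination of admissible inputs. Since $|\nu|\le2\lambda$, (\ref{ell}) and (\ref{lambda}) give $|u_2-u_2^0|\le T_{max}/2$. Hence (\ref{sat}) holds.

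On $\{V\le2\ell\}$,
\[
\dot\zeta=A\zeta+\chi B\nu+(1-\chi)\begin{bmatrix}0\\\varrho\end{bmatrix},
\]
so (\ref{ell}) gives $\dot V\le-\frac12|\zeta|^2+4\lambda|XB||\zeta|$. By (\ref{lambda}),
\[
\dot V\le-\tfrac14|\zeta|^2\quad\text{for }\ell/2\le V\le2\ell .
\]
Thus $\{V<\ell\}$ is invariant and is reached in finite time from $\{V\le2\ell\}$. Outside the latter set, $u_2=u_2^0$. By Lemma~\ref{attitude}, every attitude motion starting outside $\mathcal{Z}$ therefore reaches $\{V\le2\ell\}$. This proves (i).

For $t\ge t_1$, the equations (\ref{z}) hold, and $|\Delta|$ is bounded by a constant times $|v|$. So $\Delta$ is integrable and tends to zero. The function $Y:=\lambda\sqrt{1+|z_1|^2}+\frac12|z_2|^2$ satisfies, for some constant $C_1$,
\[
\dot Y\le-\lambda\,z_2\cdot\sigma(z_2)+C_1|\Delta|\,Y .
\]
By Gronwall's inequality, $Y$ is bounded, and then $z_2$ is square integrable. Since $\dot z_2$ is bounded, $z_2\to0$, and so $\dot z_1\to0$. Integrating the equation of $z_2$ gives
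\[
z_2(t+1)-z_2(t)=-\lambda\sigma(z_1(t))+o(1),
\]
whence $z_1\to0$. Finally, $\nu\to0$ and $A$ is Hurwitz, so $\zeta\to0$. This proves (ii).

\section{Proof of Proposition \ref{contact}}\label{appcontact}

The reaction does not enter the equations of $c$ and $(R,\omega)$, so Proposition~\ref{positionprop} applies. For $t>t_1$, (\ref{mde}) becomes
\[
G\,d\dot n=\big(\tau\bar n-\epsilon\sigma(\dot n)\big)dt+n\,d\mu+e_z\,d\Lambda .
\]
Outside the countable set of the jumps of $\dot n$, the function $n$ is differentiable and $n\cdot\dot n=0$. If also $n_z=0$, then $n_z$ is at a minimum and $\dot n_z=0$. The non-atomic parts of $d\mu$ and $d\Lambda$ therefore do no work, and the jumps are dissipative. By the chain rule for functions of bounded variation, the energy (\ref{Hplus}) satisfies
\[
dH_+\le-\epsilon\,\dot n\cdot\sigma(\dot n)\,dt .
\]
Hence $H_+$ converges, and $\dot n$ is bounded and square integrable.

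Let $\xi:=\bar n-(\bar n\cdot n)n$. Then $\xi\cdot n=0$, $\xi\cdot\bar n=|\xi|^2$, and $|\dot\xi|\le2|\dot n|$. At contact, $\xi\cdot e_z=\bar n_z>0$. For some constant $C_2$, it follows that
\begin{align*}
d(\xi^TG\dot n)&=\big(\dot\xi^TG\dot n+\tau|\xi|^2-\epsilon\,\xi\cdot\sigma(\dot n)\big)dt+\bar n_z\,d\Lambda\\
&\ge\big(\tfrac12\tau|\xi|^2-C_2|\dot n|^2\big)dt .
\end{align*}
Since $\xi^TG\dot n$ is bounded, $\xi$ is square integrable. Being Lipschitz, $\xi$ tends to zero. As $-\bar n$ is below the ground, $n\to\bar n$, and contact ceases after a finite time.

The kinetic term of $H_+$ now converges and is integrable, so $\dot n\to0$. By local exponential stability, $v\to0$ exponentially. Proposition~\ref{positionprop}(ii) completes the proof.

\section{Proof of Proposition \ref{threshold}}\label{appthreshold}

For $\varphi\in[0,\pi/2)$, write $n=h\cos\varphi+e_z\sin\varphi$, with $h$ a horizontal unit vector, and let $n_\varphi:=-h\sin\varphi+e_z\cos\varphi$. Then
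\begin{align*}
n_\varphi\cdot(f-\rho w)={}&f\cdot\big(e_z\cos\varphi-(1-\iota\rho)h\sin\varphi\big)\\
&+\rho\,(h\cdot u_3)\sin\varphi .
\end{align*}
Maximizing over $|f|\le U_{max}$ and $|u_3|\le F_{max}$ gives
\begin{equation}\label{support}
\max\ n_\varphi\cdot(f-\rho w-Mge_z)=\Gamma(\varphi),
\end{equation}
with a maximizer in the plane spanned by $h$ and $e_z$.

(i) Let $\mathcal{I}_\varphi:=J\sin^2\varphi+\mathcal{I}_0\cos^2\varphi$. Using $h\cdot\ddot h=-|\dot h|^2$,
\[
n_\varphi^TG\ddot n=\sqrt{\mathcal{I}_\varphi}\,\frac{d}{dt}\Big(\sqrt{\mathcal{I}_\varphi}\,\dot\varphi\Big)+J|\dot h|^2\sin\varphi\cos\varphi .
\]
The last term is nonnegative. Away from contact, (\ref{model}) and (\ref{support}) thus imply
\begin{equation}\label{fall}
\frac{d}{dt}\Big(\sqrt{\mathcal{I}_\varphi}\,\dot\varphi\Big)\le\frac{\Gamma(\varphi)}{\sqrt{\mathcal{I}_\varphi}} .
\end{equation}
On compact subsets of $[0,\varphi_*)$, the right-hand side is below a negative constant. So $\varphi$ decreases and reaches zero in finite time. With inelastic impacts, a later excursion above the ground would start with $\varphi=\dot\varphi=0$, which contradicts (\ref{fall}).

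(ii) For $\dot n=0$, the condition $\ddot n=0$ means that $f-\rho w-Mge_z$ is parallel to $n$. If $n_z>0$, exactly one horizontal force achieves this, namely
\[
\upsilon(n,f):=\big((1-\iota\rho)Pf-(f_z-Mg)Pn/n_z\big)/\rho .
\]
Consider the open set
\[
\mathcal{O}:=\{(n,f):n_z>0,\ 0<|f|<U_{max},\ |\upsilon|<F_{max}\}.
\]
A poised state with direction $n$ exists exactly when the fiber of $\mathcal{O}$ over $n$ is nonempty. This fiber is an open convex subset of $\mathbb{R}^d$ from which the origin is removed.

Let $0<\varphi<\pi/2$. If the fiber is nonempty, (\ref{support}) and $|u_3|<F_{max}$ give $\Gamma(\varphi)>0$. Conversely, if $\Gamma(\varphi)>0$, scale the maximizer of (\ref{support}) by
\[
\frac{Mg\cos\varphi}{\Gamma(\varphi)+Mg\cos\varphi}\in(0,1).
\]
The vector $f-\rho w-Mge_z$ then lies in the plane of $h$ and $e_z$ and is orthogonal to $n_\varphi$, so it is parallel to $n$. For $\varphi=\pi/2$, take $f=U_{max}e_z/2$.

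(iii) The maneuver is quasi-static, in the spirit of \cite{coron}. The projection of $\mathcal{O}$ onto the connected set $\{\varphi>\varphi_*\}$ is open and has connected fibers. Hence $\mathcal{O}$ is connected. It contains $(\bar n,\bar f)$ and a pair $(n(0),f_0)$ associated with the initial poised state.

Join these two points by a smooth path $(n_r,f_r):[0,1]\to\mathcal{O}$. The bundle $R\mapsto Re_z$ has connected fibers, so there is a smooth path $R_r$ from $R(0)$ to $\bar R$ with $R_re_z=f_r/|f_r|$. Reparametrize the paths so that they are constant near the endpoints. For $t\in[0,t_f]$, impose
\[
n=n_r(t/t_f),\quad R=R_r(t/t_f),\quad u_1=|f_r(t/t_f)| .
\]
The required torque is $O(t_f^{-2})$. Since $n_z$ is bounded away from zero, a unique horizontal force $u_3$ makes $f-\rho w-Mge_z-G\ddot n$ parallel to $n$, and it equals $\upsilon(n,f)+O(t_f^{-2})$. By compactness of the path, (\ref{sat}) holds for $t_f$ large.

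At time $t_f$, $(n,\dot n,R,\omega)=(\bar n,0,\bar R,0)$, while $(x,\dot x)$ has some finite value. Switch to the feedback. By Proposition~\ref{positionprop}(i), $\chi=1$ from then on. Hence $n\equiv\bar n$ and $v\equiv0$, and Proposition~\ref{positionprop}(ii) gives the convergence of the other states.

\end{document}
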